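# The cost of Markov programming by order-preserving successive approximations

Claude

*Autonomous unpublished manuscript*

**Summary.** Finite discounted Markov decision processes are considered, with at most $n$ state-decision pairs and contraction radius $1-1/H$. A monotone scheme is a fixed sequence of arbitrary nondecreasing operations of two arguments, applied to the rewards. It may depend in any way on the transition probabilities. For $H=n^a$, with $a\ge1$ fixed, models are constructed in which every monotone scheme of polynomial length needs $H^{1-o(1)}$ consecutive steps to find the value of one state within $1/10$. So the standard successive approximations are essentially optimal in this class. For $\log H$ of order $(\log n)^3$, models are constructed in which every such scheme has length $n^{\Omega(\log n)}$. Methods that subtract iterates or branch on the rewards are not covered.

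**1. Introduction.** Let the state space $S$ and the decision space $K$ be finite. Decision $k$ in state $i$ earns $r_i^k$ and leads to state $j$ with probability $p_{ij}^k$. Discounting is included in these probabilities, so their sum may be less than one. Write $V=V(r)$ for the maximal total expected reward, and

$$(Uv)(i):=\max_k\Big\{r_i^k+\sum_jp_{ij}^kv(j)\Big\}.$$

Wessels [20] proved, also for countable $S$ and general $K$, that the approximations $v_t=Uv_{t-1}$ converge geometrically to $V$ if, for some positive function $\mu$, the rewards are bounded in the norm $\|v\|=\sup_i\mu(i)|v(i)|$ and

$$\mu(i)\sum_jp_{ij}^k/\mu(j)\le\rho<1\qquad\text{for all }i,k.\tag{1}$$

Reducing the error by a fixed factor then takes of the order of $H:=1/(1-\rho)$ steps.

Many devices have been proposed to lower this number: a better weight $\mu$, Gauss–Seidel sweeps, overrelaxation with nonnegative coefficients (Reetz [17]), stopping times (Wessels [21]), and transformation into an equivalent model (Porteus [14]). They all preserve the order structure of the problem. We ask how much can be gained by any procedure that does so. The procedure may use auxiliary states, nonlinear operations and unlimited preparatory work on the transition probabilities.

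In the worst case very little can be gained. Let $n$ bound the number of state-decision pairs, and let $n\le H\le2^{n^{1/32}}$. Theorem 1 gives a model in which a monotone scheme with at most $N\ge n$ operations needs $H^{1-\delta}$ consecutive steps, provided that

$$\delta=O\big(\log N\,\log\log n/(\log n)^2\big)$$

is less than one. Theorem 2 gives, for $\log H$ at least a constant times $(\log n)^3$, a model that requires $n^{\Omega(\log n)}$ operations. Linear programming solves such models in polynomial time.

Goyal and Grand-Clément [4] and Lee and Ryu [11] gave lower bounds for methods that stay in the span of the residuals $Uv-v$. They allow subtraction but keep the operator $U$, and their examples need a number of states that grows with the number of steps. Chatterjee et al. [1] ask how far preprocessing can reduce the number of updates, and obtain a subexponential number for Markov chains by guessing values. For programs built from maxima, sums and positive multiples, lower bounds are known for combinatorial problems (Jukna [8], Hertrich and Stargalla [7]). Hertrich and Loho [6] derive such bounds from the size of linear programming formulations. That approach cannot work here, since our problem is itself a small linear program.

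Our schemes are the monotone real circuits of Pudlák [15]. Section 4 follows the lifting method of Raz and McKenzie [16], Garg et al. [2] and Lovett et al. [12]. The use of copies, of spread sets and of discarded exceptional inputs comes from that work. Lifting a pebble game with many rounds has given depth bounds exceeding the number of inputs for specially constructed Boolean functions (Göös et al. [3], de Rezende et al. [18]). In the lifting theorems known to us, such as [19], the number of copies grows at least linearly with the number of values of a variable. Here a variable has about $H$ values, far more than the model has states, and we overcome this by translating the rewards. This step and the construction of section 3 are the new ingredients.

Section 2 defines the schemes and the models. Section 3 shows that a certain Markov chain appears, under local inspection, to have a positive subsolution. Section 4 turns this into lower bounds, and section 5 contains some remarks. Logarithms have base 2.

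**2. Schemes and models.** Fix the transition probabilities and regard the reward vector $r$ as the input.

A *monotone scheme* is a sequence $\varphi_1,\dots,\varphi_N$ of real functions of $r$. Each $\varphi_g$ is either a component of $r$ or of the form

$$\varphi_g=\psi_g(\varphi_{g'},\varphi_{g''}),\qquad g',g''<g,$$

where $\psi_g$ is any function that is nondecreasing in both arguments. The *length* is $N$. The *depth* is the largest number of operations in a chain in which each uses the result of the preceding one.

The scheme *solves the model at* $i_0$ if $|\varphi_N(r)-V_{i_0}(r)|\le1/10$ whenever all components of $r$ and of $V(r)$ lie in $[-1,1]$.

Constants, maxima, minima, nonnegative combinations, rounding and smoothed maxima are all admitted. Suppose that (1) holds with $\mu\equiv1$ and that every decision has two successors. Then $O(H)$ standard steps from $v_0=0$ form a scheme of length $O(nH)$ and depth $O(H\log n)$ that solves the model.

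*The chain.* Take integers $d,q\ge2$ and a real number $R\ge16dq$. Put

$$F:=R^{-d-1},\qquad \Delta_l:=R^{-l},\qquad p_l:=F/\Delta_l,\qquad H:=32/F,\qquad\rho:=1-1/H .$$

Let $Z$ consist of the pairs $z=(u,l)$ with $u\in\{0,\dots,q-1\}^d$ and $l\in\{1,\dots,d\}$. Let $z_0:=(0,1)$. The state $z=(u,l)$ has two successors,

$$z'=(u,l+1),\qquad z''=(u+e_l,l+1).$$

Here $e_l$ is the $l$-th unit vector, coordinates of $u$ are taken modulo $q$, and $d+1$ is read as $1$. The transition probabilities are $Q(z,z')=\rho(1-p_l)$ and $Q(z,z'')=\rho p_l$. Thus the coordinates of $u$ rotate on $d$ widely separated time scales.

*The model.* Take $m$ copies $(z,a)$, $1\le a\le m$, of each state. A decision is a pair $(a',a'')\in\{1,\dots,m\}^2$. From $(z,a)$ it leads to $(z',a')$ with probability $Q(z,z')$ and to $(z'',a'')$ with probability $Q(z,z'')$. There are $|Z|m^3$ state-decision pairs, and $i_0:=(z_0,1)$. All row sums equal $\rho$, so no weight gives a smaller radius in (1).

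*The rewards.* Let $M:=\lceil H\rceil$. Let $\Gamma$ and $\Gamma'$ be the sets of multiples of $1/M$ in $[0,2]$ and in $[-2,2]$. We use two families of reward vectors, both obtained by translating the value function (compare Harrison [5]).

An element $\alpha$ of the first family gives a copy $a_z$ and a number $v_z\in\Gamma$ for each $z\ne z_0$. We put $a_{z_0}:=1$ and $v_{z_0}:=1$. Decision $(a_{z'},a_{z''})$ in state $(z,a_z)$ is called *selected* and has reward $\frac14(v-Qv)(z)$. All other rewards are $-1$. This defines $r^\alpha$.

An element $\beta$ of the second family gives a number $\beta(z,a)\in\Gamma'$ for each $z\neq z_0$ and each $a$. We put $\beta(z_0,a):=0$. In $r^\beta$, decision $(a',a'')$ in state $(z,a)$ has reward

$$\tfrac14\big[\beta(z,a)-Q(z,z')\beta(z',a')-Q(z,z'')\beta(z'',a'')\big].$$

Finally, let $D_{\alpha\beta}(z):=v_z-\beta(z,a_z)$, so that $D_{\alpha\beta}(z_0)=1$.

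**Lemma 1.**

a) All components of $r^\alpha,r^\beta,V(r^\alpha),V(r^\beta)$ lie in $[-1,1]$. Moreover $V_{i_0}(r^\alpha)=\frac14$ and $V_{i_0}(r^\beta)=0$.

b) If some decision in state $(z,a)$ has a larger reward in $r^\alpha$ than in $r^\beta$, then $D_{\alpha\beta}(z)>(QD_{\alpha\beta})(z)$.

*Proof.* The bounds on the rewards are immediate. For $r^\beta$ the function $\beta/4$ is the fixed point of $U$.

For $r^\alpha$, let $\bar v$ equal $v_z/4$ in $(z,a_z)$ and $0$ in the other states. Then $U\bar v\le\bar v$, so $V\le\bar v$. The selected decisions attain $\bar v$ from the states $(z,a_z)$. From any other state one can move to those states at reward $-1$, so $V\ge-1$. This proves a).

A decision as in b) must be selected, and the difference of its two rewards is $\frac14(D_{\alpha\beta}-QD_{\alpha\beta})(z)$. □

**3. Local subsolutions.** Since $Q$ is contracting, no function $h$ on $Z$ satisfies $h\le Qh$ and $h(z_0)=1$. We show that an observer who sees only a few values at a time needs very long to discover this. The setting is an existential pebble game in the sense of Kolaitis and Vardi [10].

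Call the chain $(W,T)$-*deceptive* if a rule of the following kind exists. The rule is shown sets $Z_1,\dots,Z_T\subset Z$, one after another. Each contains $z_0$ and has at most $W$ elements. It answers $Z_t$ with a function $h_t:Z_t\to\Gamma$ such that

- (A) $h_t(z_0)=1$, and $h_t=h_{t-1}$ on $Z_t\cap Z_{t-1}$;
- (B) $h_t(z)\le(Qh_t)(z)$ whenever $z,z',z''\in Z_t$;
- (C) for given $Z_1,\dots,Z_{t-1}$ and $z$, the number $h_t(z)$ takes at most $|Z|$ values as $Z_t$ varies.

**Lemma 2.** Let $\Lambda:=8dqR$. The chain is $(W,T)$-deceptive in each of the following cases:

(i) $q=2d$, $\;W\le d$ and $T\le R^{d+1}/(8d\Lambda^W)$;

(ii) $q=2$, $\;W\le d/8$ and $T\le R/8$.

*Proof.* The idea is to raise unobserved parts of the state space, so that every observed point has a higher neighbour. The raising must be slow enough to keep all values bounded.

The prefixes of the points $u$ form a tree whose leaves are the points themselves. A prefix $x$ of length $l-1<d$ is a *node of level* $l$, with children $xj$ for $0\le j<q$.

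Let $C_t$ be the set of points occurring in $Z_t$, and $C_0:=\{0\}$. A node or leaf $x$ is *occupied* in round $t$ if it is a prefix of a member of $C_t$. The number of such members is written $\#x$. An occupied node is *simple* if exactly one child is occupied, and *branching* otherwise.

Every occupied node or leaf carries a *base* $b(x)$. An occupied node, of level $l$ say, also carries a *centre* $c(x)\in\{0,\dots,q-1\}$ and a *tilt* $s(x)\in[0,1]$. With $\langle\cdot\rangle$ denoting the residue in $\{0,\dots,q-1\}$, put

$$\eta(x,j):=b(x)+s(x)\,\langle c(x)-j\rangle\,\Delta_l,\qquad\theta(x):=(q-1)s(x)\Delta_l .$$

If $s(x)=1$, we call $x$ *full towards* the child $xc(x)$ and towards everything below that child. These data are maintained as follows.

*start:* all bases, centres and tilts are $0$.

*round $t$:*

1. Forget the data of everything that is no longer occupied. If $x$ was occupied in round $t-1$ and $xj$ was not, give everything newly occupied at or below $xj$ the base $\eta(x,j)$. New centres and tilts are $0$.
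2. Treat the simple nodes $x$ from the leaves upwards. Let $xj$ be the occupied child. If $c(x)\ne j$, put $c(x):=j$ and $s(x):=0$. In either case put $b(x):=b(xj)$.
3. In case (i), treat the simple nodes $x$ from the root downwards. Unless some node above $x$ is full towards $x$, increase the tilt so that $\theta(x)$ grows by $F\Lambda^{\#x}$, stopping if $s(x)$ reaches $1$. In case (ii), put $s(x):=1$ at every simple node.

The base of a leaf does not change while it is occupied. For every occupied child we have

$$b(x)\le\eta(x,j)\le b(xj).\tag{2}$$

Indeed, the second inequality is an equality when $xj$ becomes occupied. The data of $x$ change only when $x$ is simple, which restores equality, and bases never decrease.

*An upper envelope.* For an occupied leaf put $\Phi(u):=b(u)$. For an occupied node let $\Phi(x)$ be the largest of the numbers

$$b(x)+\theta(x),\qquad\Phi(xc(x))+\theta(x),\qquad\Phi(xj),$$

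where only occupied children are used. Then $\Phi(x)$ is at least $b(x)$, and at least the base of every occupied leaf below $x$.

Steps 1 and 2 do not increase $\Phi$ where it was already defined. In step 1, a new child has $\Phi(xj)=\eta(x,j)\le b(x)+\theta(x)$, and $\eta(x,j)=b(x)$ if $j$ is the centre. In step 2, the new base is at most $\Phi(xj)$, and a change of centre makes $\theta(x)$ zero.

Step 3 increases $\Phi(x)$ by at most the largest total increase of $\theta$ along a downward path from $x$. For $x$ of level $l$, the increase in one round is therefore at most

$$dF\Lambda^{\#x}\quad\text{in case (i)},\qquad2\Delta_l\quad\text{in case (ii)}.\tag{3}$$

Applied to the root, this shows that $0\le b(u)\le\frac14$ for all occupied leaves during the first $T$ rounds.

*The main estimate.* We claim that after each of these rounds, for every occupied child $xj$ of a node $x$ of level $l$,

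$$\Phi(xj)\le\eta(x,j)+\tfrac12\Delta_l.\tag{4}$$

We use downward induction on $l$. By (4) at level $l+1$, or trivially if $l=d$,

$$\Phi(xj)\le b(xj)+q\Delta_{l+1}\le b(xj)+\tfrac18\Delta_l .$$

If $x$ is simple, then $b(xj)=\eta(x,j)$, so (4) holds even with $\frac18$ in place of $\frac12$.

If $x$ is branching, consider the maximal interval of rounds, ending with the present one, in which $x$ is branching and $xj$ is occupied. During this interval $\eta(x,j)$ is constant. At its beginning, either $xj$ is newly occupied or $x$ was simple in the preceding round. In both cases $\Phi(xj)\le\eta(x,j)+\frac18\Delta_l$ before the first execution of step 3. So it suffices to show that step 3 adds at most $\frac38\Delta_l$ to $\Phi(xj)$ during the interval. This is trivial if $l=d$. In case (ii) it follows from (3), since $2T\Delta_{l+1}\le\frac14\Delta_l$.

In case (i), consider a round of the interval in which some tilt at or below $xj$ is increased. No node above $xj$ is then full towards it. There are two possibilities.

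First, suppose that there is a simple node above $x$. Let $y$ be the nearest one, of level $l-i$. The $i$ nodes after $y$ on the path to $x$, including $x$, are branching. Hence $\#y\ge\#(xj)+i$. The node $y$ was treated in step 3 and did not become full, so $\theta(y)$ grew by the whole amount $F\Lambda^{\#y}$. By (3), the increase of $\Phi(xj)$ is at most $d\Lambda^{-i}$ times the increase of $\theta(y)$.

The child of $y$ on the path to $x$ is occupied throughout the interval. So the tilt of $y$ is not reset after the first round of the interval in which $y$ is simple. Consequently the increases of $\theta(y)$ in the interval add up to at most $q\Delta_{l-i}=qR^i\Delta_l$. All rounds of this first kind together contribute at most

$$dq\Delta_l\sum_{i\ge1}(R/\Lambda)^i\le\tfrac14\Delta_l .$$

Second, suppose that all $l$ nodes from the root to $x$ are branching. Then $\#(xj)\le W-l$. All rounds of this kind contribute at most

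$$TdF\Lambda^{W-l}\le\tfrac18\Lambda^{-l}\le\tfrac18\Delta_l.$$

This proves (4).

*Full nodes.* For $u\in C_t$, let $G_u$ be the set of levels at which the node above $u$ is full towards $u$. This set is recorded at the end of the first round $t\ge1$ of the present stay of $u$. These nodes remain full towards $u$ during that stay, since their centres cannot change. We claim that

$$q\,|G_u|\ge\tfrac74d.\tag{5}$$

At most $W-1$ nodes above $u$ are branching. In case (ii) this gives $|G_u|\ge\frac78d$, which is (5).

In case (i), let $x$ be the lowest simple node above $u$, of level $l$. Then $\#x\ge d-l+1$, so $F\Lambda^{\#x}\ge q\Delta_l$. Hence step 3 makes $x$ full, unless a higher node is already full towards $x$. Thus $|G_u|\ge1$, which again gives (5).

*The answers.* Put $\gamma_u(l):=q-\frac74$ for $l\in G_u$, and $\gamma_u(l):=-\frac74$ otherwise. By (5), $\sum_l\gamma_u(l)\ge0$.

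Suppose that $u$ and $u+e_l$ both lie in $C_t$. Let $x$ be their common node of level $l$, and let $j:=u_l$. By (2) and (4),

$$b(u+e_l)-b(u)\ge\eta(x,j+1)-\eta(x,j)-\tfrac12\Delta_l\ge\big(\gamma_u(l)+\tfrac14\big)\Delta_l.\tag{6}$$

For the last inequality, note that $\langle c-j-1\rangle-\langle c-j\rangle$ equals $q-1$ if $j=c$, and $-1$ otherwise.

Define

$$h(u,l):=1+b(u)-F\sum_{l'<l}\gamma_u(l').$$

The sum is at most $dq$ in absolute value, so $0\le h\le2$. Also $h(z_0)=1$.

Let $z=(u,l)$, $z'$ and $z''$ lie in $Z_t$. We have $h(z')\ge h(z)-F\gamma_u(l)$; for $l=d$ this uses $\sum_l\gamma_u(l)\ge0$. By (6) and $p_l\le1/R$,

$$p_l\big(h(z'')-h(z')\big)\ge F\big(\gamma_u(l)+\tfrac14\big)-2dqF/R\ge F\big(\gamma_u(l)+\tfrac18\big).$$

Adding these inequalities and using $h\le2$, we obtain

$$(Qh)(z)\ge h(z)+\tfrac18F-2(1-\rho)=h(z)+2/H .$$

Let $h_t$ be $h$ rounded down to $\Gamma$. Then (A) and (B) hold. The base of a new leaf is determined by the data of round $t-1$, and $G_u$ has at most $2^d\le|Z|$ possible values. This gives (C). □

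**4. Lower bounds.** In the next two lemmas, $L\ge200$ and $1\le w\le L$ are integers, with $|Z|\le L$ and $H\le2^L$. We put

$$\lambda:=L^5,\qquad m:=\lambda^2,\qquad\kappa:=4Lw .$$

The model then has at most $L^{31}$ state-decision pairs. The *density* of a set of $\alpha$'s or of $\beta$'s is its probability under the uniform distribution on that family.

A *cell* $\sigma$ is the set of all $\alpha$ with prescribed pairs $(a_z,v_z)$ for $z$ in some set $I(\sigma)\subset Z\setminus\{z_0\}$. The remaining $z\ne z_0$ are called *free*. The cell is *small* if $|I(\sigma)|\le w$.

A nonempty set $X\subset\sigma$ is *spread in* $\sigma$ if, for every set $J$ of free states, no prescription of the pairs on $J$ is met by more than a fraction $(\lambda/(m|\Gamma|))^{|J|}$ of $X$.

**Lemma 3.**

a) If a set $E$ of $\alpha$'s has density at least $\lambda^{-w}$, then $E\cap\sigma$ is spread in some small cell $\sigma$.

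b) Let $X$ be spread in $\sigma$. For each $\alpha\in X$ let $h^\alpha$ be a function from the free states to $\Gamma$, such that for each $z$ the numbers $h^\alpha(z)$ take at most $L$ values. Let $Y$ be a set of $\beta$'s of density at least $2^{-\kappa}$. Then there are $\alpha\in X$ and $\beta\in Y$ with $D_{\alpha\beta}=h^\alpha$ on all free states.

*Proof.* a) Choose a cell that maximizes $\lambda^{-|I(\sigma)|}|E\cap\sigma|/|\sigma|$. Comparison with the cell that prescribes nothing shows that $\sigma$ is small. Comparison with the subcells of $\sigma$ shows that $E\cap\sigma$ is spread.

b) Let $\nu\le L$ be the number of free states. Say that $\beta$ *matches* $\alpha$ if

$$\beta(z,a_z)=v_z-h^\alpha(z)\qquad\text{for all free }z.$$

The right side lies in $\Gamma'$. We show that a uniformly chosen $\beta$ matches no $\alpha\in X$ with probability less than $2^{-\kappa}$.

Give each position $(z,a)$ one of $\kappa$ colours, uniformly and independently. For a colour $j$, count the $\alpha\in X$ that are matched by $\beta$ and whose positions $(z,a_z)$, $z$ free, all have colour $j$. Let $\xi_j$ be this count multiplied by $(\kappa|\Gamma'|)^\nu/|X|$. Then $\mathbb E\xi_j=1$.

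Say that two members of $X$ *coincide at* $z$ if they have the same $a_z$ and the same $v_z-h^\alpha(z)$. Once $v_z-h^\alpha(z)$ is given, there are at most $L$ possibilities for $v_z$. So two independent uniform members of $X$ coincide on a given set $J$ with probability at most $(L\lambda/(m|\Gamma|))^{|J|}$.

In the second moment, a free state contributes a factor $\kappa|\Gamma'|$ if the two members coincide there, and a factor at most $1$ otherwise. Since $|\Gamma'|\le2|\Gamma|$,

$$\mathbb E\xi_j^2\le\sum_J\Big(\frac{\kappa|\Gamma'|L\lambda}{m|\Gamma|}\Big)^{|J|}\le\Big(1+\frac{2\kappa L}{\lambda}\Big)^{L}\le e^{8/L}<2 .$$

By the Cauchy–Schwarz inequality, $\mathbb P(\xi_j=0)<\frac12$.

Hence there is a colouring for which the $\kappa$ conditional probabilities of the events $\xi_j=0$ have average less than $\frac12$. For a fixed colouring these events depend on disjoint sets of entries of $\beta$, so they are independent. By the inequality of arithmetic and geometric means, they all occur with probability less than $2^{-\kappa}$. □

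**Lemma 4.** If the chain is $(5w,T)$-deceptive, then every monotone scheme of length $N\le\lambda^w$ that solves the model at $i_0$ has depth at least $T-1$.

*Proof.* Write $\varphi_g(\alpha)$ for $\varphi_g(r^\alpha)$, and similarly for $\beta$. By lemma 1a), $\varphi_N(\alpha)>\varphi_N(\beta)$ for all $\alpha$ and $\beta$.

*Discarding exceptional rewards.* Let $\mathcal A_0$ and $\mathcal B_0$ be the two whole families. We define decreasing sets $\mathcal A_g$ and $\mathcal B_g$ for $g=1,\dots,N$.

For a small cell $\sigma$, let $\tau_g(\sigma)$ be the largest value of $\min_X\varphi_g$ over all sets $X\subset\mathcal A_{g-1}\cap\sigma$ that are spread in $\sigma$. Let $X_g(\sigma)$ attain this value. If there is no such set, put $\tau_g(\sigma):=-\infty$.

Let $\mathcal A_g$ consist of those $\alpha\in\mathcal A_{g-1}$ that lie in a small cell $\sigma$ with $\tau_g(\sigma)\ge\varphi_g(\alpha)$. Fix one such cell and call it $\sigma_g(\alpha)$.

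The discarded set $E=\mathcal A_{g-1}\setminus\mathcal A_g$ has density less than $\lambda^{-w}$. Otherwise $E\cap\sigma$ would be spread in some small cell by lemma 3a), and a member of $E\cap\sigma$ with the least $\varphi_g$ would belong to $\mathcal A_g$. Hence $\mathcal A_N$ is not empty.

For each small cell $\sigma$, divide the set

$$\{\beta\in\mathcal B_{g-1}:\varphi_g(\beta)<\tau_g(\sigma)\}$$

into *classes* according to the values $\beta(z,a_z)$, $z\in I(\sigma)$. Here the $a_z$ are those prescribed by $\sigma$. We obtain $\mathcal B_g$ from $\mathcal B_{g-1}$ by removing every class of density less than $2^{-\kappa}$.

There are at most $(2Lm|\Gamma|)^w$ small cells. So the density removed for all $g$ together is less than

$$(2\lambda Lm|\Gamma||\Gamma'|)^w\,2^{-\kappa}\le|\Gamma'|^{-w}.$$

Here we used $|\Gamma|\le3\cdot2^L$, $|\Gamma'|\le5\cdot2^L$ and $150L^{16}\le2^L$. It follows that any $w$ entries can be prescribed for a member of $\mathcal B_N$.

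*Following the scheme backwards.* Suppose that the depth is at most $T-2$. We play against the deceptive rule. After each round $t$ we keep an index $g$ and elements $\alpha\in\mathcal A_g$ and $\beta\in\mathcal B_g$ such that

$$\varphi_g(\alpha)>\varphi_g(\beta),\qquad I(\sigma_g(\alpha))\subset Z_t,\qquad D_{\alpha\beta}=h_t\ \text{ on }I(\sigma_g(\alpha)).\tag{7}$$

To begin, take $g=N$ and any $\alpha\in\mathcal A_N$. Show the set $Z_1:=\{z_0\}\cup I(\sigma_N(\alpha))$. Then choose $\beta\in\mathcal B_N$ with the entries required by (7).

Now assume (7), and write $\sigma:=\sigma_g(\alpha)$, $I:=I(\sigma)$ and $X:=X_g(\sigma)$. Since $\varphi_g(\beta)<\tau_g(\sigma)$ and $\beta$ was not removed, the class $Y$ of $\beta$ for this cell has density at least $2^{-\kappa}$. All pairs $\tilde\alpha\in X$, $\tilde\beta\in Y$ satisfy

$$\varphi_g(\tilde\alpha)\ge\tau_g(\sigma)>\varphi_g(\tilde\beta),\qquad D_{\tilde\alpha\tilde\beta}=h_t\ \text{ on }I.\tag{8}$$

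For $\tilde\alpha\in X$ define a set $J(\tilde\alpha)$ as follows. If $\varphi_g=\psi_g(\varphi_{g'},\varphi_{g''})$, put

$$J(\tilde\alpha):=I(\sigma_{g'}(\tilde\alpha))\cup I(\sigma_{g''}(\tilde\alpha)).$$

This is defined because $X\subset\mathcal A_{g-1}$. If $\varphi_g$ is a reward in a state $(z,a)$, put $J(\tilde\alpha):=\{z,z',z''\}$.

The set $\{z_0\}\cup I\cup J(\tilde\alpha)$ has at most $5w$ elements. Let $h^{\tilde\alpha}$ be the answer that the rule would give to it in round $t+1$. At every other free state, extend $h^{\tilde\alpha}$ by some value that the rule could give there in that round. By (C), lemma 3b) applies and yields a pair $\tilde\alpha\in X$, $\tilde\beta\in Y$.

We now actually show the set belonging to this $\tilde\alpha$ as $Z_{t+1}$. By lemma 3b), (8) and (A), we have $D_{\tilde\alpha\tilde\beta}=h_{t+1}$ on all of $Z_{t+1}$.

If $\varphi_g$ is an operation, then (8) and monotonicity show that $\varphi_{g'}$ or $\varphi_{g''}$ is larger at $\tilde\alpha$ than at $\tilde\beta$. With that index, (7) holds again for $\tilde\alpha,\tilde\beta$.

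If $\varphi_g$ is a reward, then (8) and lemma 1b) contradict (B). Since the depth is at most $T-2$, this happens by round $T$. □

In both theorems, the model has at most $n$ state-decision pairs, two successors for each decision, and all row sums equal to $1-1/H$.

**Theorem 1.** There is a constant $C$ with the following property. For all sufficiently large $n$ and all $H$ with $n\le H\le2^{n^{1/32}}$, there is a model with a state $i_0$ such that, whenever

$$N\ge n\qquad\text{and}\qquad\delta:=C\,\frac{\log N\,\log\log n}{(\log n)^2}<1,$$

every monotone scheme of length at most $N$ that solves the model at $i_0$ has depth at least $H^{1-\delta}$.

*Proof.* Take

$$L:=\lfloor n^{1/31}\rfloor,\qquad d:=\Big\lfloor\frac{\log L}{3\log\log L}\Big\rfloor,\qquad q:=2d,$$

and define $R$ by $H=32R^{d+1}$. For large $n$ we have $H\le2^L$ and $|Z|\le(\log L)^{d+1}\le L$. Also $R^{d+1}\ge L^{30}$, so

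$$R\ge(\log L)^{45}\ge16dq.$$

The model does not depend on $N$. Put $w:=\lceil\log N/\log\lambda\rceil$ and $W:=5w$. For a suitable $C$ we have $12w/d\le\delta$, and therefore $2W<d$.

Since $\Lambda\le R^2/2$ and $8d\le R$,

$$R^{d+1}/(8d\Lambda^W)\ge2^WR^{d-2W}\ge R^{d-2W}+2 .$$

By lemmas 2(i) and 4, the depth is at least $R^{d-10w}$. Finally $H\le R^{d+2}$, so this is at least $H^{1-12w/d}$. □

Taking $N=H$ gives a bound on the length alone. Every scheme has length at least $H^{1-o(1)}$ as long as $H\ge n$ and $\log H=o((\log n)^2/\log\log n)$.

For $H=n^a$, the depth $O(H\log n)$ of the standard method is optimal up to a factor $H^{o(1)}$ among schemes of polynomial length. This has a consequence for weighted supremum norms: passing to a polynomially larger model does not lead to an essentially better weight.

**Corollary.** Fix $a,a'\ge1$, let $H=n^a$, and take the model of theorem 1. Consider a second model with at most $n^{a'}$ state-decision pairs and at most $n^{a'}$ positive transition probabilities. Let its rewards $\hat r$ be fixed nonnegative linear combinations of the components of $r$, and let it satisfy (1) with a weight $\hat\mu$ and a radius $\hat\rho$. Suppose that some state $\hat\imath$ satisfies

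$$|\hat V_{\hat\imath}-V_{i_0}|\le\tfrac1{20},\qquad\max_{i,k}\hat\mu(i)|\hat r_i^k|\le n^{a'}\hat\mu(\hat\imath)$$

for all $r$ with components in $[-1,1]$. Then $1/(1-\hat\rho)\ge H^{1-o(1)}$ as $n\to\infty$.

*Proof.* Put $\hat H:=1/(1-\hat\rho)$. We may assume that $\hat H\le H$. After $t$ standard steps from $0$ in the second model, the error in $\hat\imath$ is at most $\hat\rho^{\,t}\hat Hn^{a'}$. This is at most $\frac1{20}$ for some $t=O(\hat H\log n)$.

Computing sums and maxima by binary trees, we obtain a monotone scheme of polynomial length and depth $O(\hat H(\log n)^2)$. It solves the first model at $i_0$, so theorem 1 applies. □

**Theorem 2.** There are constants $c,C>0$ with the following property. For all sufficiently large $n$ and all $H$ with $2^{C(\log n)^3}\le H\le2^{n^{1/32}}$, there is a model with a state $i_0$ such that every monotone scheme that solves it at $i_0$ has length at least $n^{c\log n}$.

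*Proof.* Take $L$ as before, and

$$d:=\lfloor\tfrac12\log L\rfloor,\qquad q:=2,\qquad w:=\lfloor d/40\rfloor,\qquad T:=\lambda^w+2 .$$

Then $|Z|=d2^d\le L$, and $\log T$ is of order $(\log n)^2$. Define $R$ by $H=32R^{d+1}$. If $C$ is large enough, then $R\ge8T\ge16dq$.

By lemmas 2(ii) and 4, a scheme of length at most $\lambda^w$ would have depth greater than $\lambda^w$. This is impossible. □

**5. Extensions and remarks.** Randomization does not help. Suppose that a scheme is drawn at random, independently of $r$, with given bounds on its length and depth. Suppose also that it has the required accuracy with probability at least $2/3$ for each admissible $r$.

The proofs use only the vectors $r^\alpha$ and $r^\beta$, of which there are at most $2^{n+1}$. By Hoeffding's inequality, there are $O(n)$ draws whose median is accurate for all of them. A sorting network computes this median with maxima and minima, in depth $O((\log n)^2)$. So both theorems remain valid with other constants, apart from this additive term in the depth. This covers, for example, updating the states in a random order.

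If $R$ is a power of two, the probabilities and the rewards $r^\alpha,r^\beta$ in theorem 2 have $O(\log H)$ binary digits. Linear programming then finds $V$ in polynomial time (Khachiyan [9]). The difficulty is therefore due to the restriction to order-preserving operations.

This restriction excludes some important methods. The extrapolations of MacQueen [13], and their weighted versions in [20], use differences of iterates. Policy iteration and the guessing method of [1] let the rewards decide which computation is done next. Our theorems say nothing about these methods. They do show that a method which is substantially faster than the standard one on the models above must contain some step of such a non-monotone or reward-dependent kind.

All bounds are asymptotic, and the constants have not been optimized. For the length, as opposed to the depth, a factor $nH^{o(1)}$ remains between the bound of theorem 1 and the standard method when $H$ is polynomial in $n$. No upper bound matching theorem 2 is proved here.
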